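# HOW OFTEN THE LOSERS DECIDE: A SQUARE-ROOT LAW FOR REPRESENTATION SELECTION ON LARGE ABELIAN GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A normalized quadratic neuron trained at small logit scale on a group's multiplication table selects one Fourier sector. Unless its input sphere has metric weight $\omega=2$, rules that score the sectors independently are known to have a positive error floor. We ask what becomes of this floor as the group grows, and answer for all finite Abelian groups. At every fixed $\omega\neq2$ the optimal error has order $|G|^{-1/2}$, and we determine its leading constant. Under ordinary normalization the constant is about $0.0425$ for bitwise XOR and $0.0601$ for modular addition. Blow-up clocks run in a deterministic mean field attain it.

The remaining error comes from one number, the initial value of the objective. Scores that may read it have error $o(|G|^{-1/2})$. Freezing the coupling at its initial value costs far more, an error of order $(\log|G|)^{-1/2}$. Finally, two different weights, or joint and separate normalization, select different sectors from the same start with probability tending to one.

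## 1 INTRODUCTION

How often does a neuron's choice of representation depend on the representations it rejects? Anonymous (2026) showed that in a normalized group composition network, reflecting a losing Fourier sector can reverse the contest between two others. With at least three nontrivial sectors, independent scores therefore have a positive error floor at every metric weight but one. That theorem fixes the group and gives no value for the floor. The optimum was estimated only on a group of order four.

**Many-bit XOR: many losers, each of them small.** On $G=C_2^d$, with $N=2^d$, a neuron has coefficients $a_k,b_k,c_k$ on each of the $N-1$ nonconstant parities. It ascends
$$f=N^{-3/2}\sum_k a_kb_kc_k .$$
As $d$ grows, there are more losers to intervene and the leading candidates are closer together. But each loser carries less mass, and the signs partly cancel. It is not evident whether the floor should rise or fall.

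**The coupling does not become weak.** The winner eventually absorbs all the mass, and its feedback on the other sectors is then of order one. Even before that, the losers change the common normalization enough to reorder the leaders. We must therefore separate the predictable part of their effect from the part hidden in their signs.

The main result does this to leading order. For XOR and for modular addition, the optimal error is asymptotic to $\kappa(\omega)/\sqrt K$, where $K$ is the number of candidates and $\kappa$ is explicit (Theorem 3.1). Section 4 identifies the information that independent scores lack. Section 5 shows that the winner depends strongly on the normalization even though the floor vanishes.

## 2 The model and the lifted race

Let $G$ be Abelian of order $N$. A nontrivial real sector $k$ is either a real character ($\beta_k=1$) or a conjugate pair ($\beta_k=2$). There are $K_1$ sectors of the first type and $K_2$ of the second. Here $K_1$ is the number of involutions of $G$, and $K_1+2K_2=N-1$.

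Choose a character $\chi_k$ in each sector. For $a\in\mathbb R^G$ put $a_k=N^{-1/2}\sum_g a(g)\overline{\chi_k(g)}$. The leading small-logit objective of one neuron is
$$f(a,b,c)=N^{-3/2}\sum_k\beta_k\operatorname{Re}(a_kb_k\bar c_k),\qquad \|a\|^2+\|b\|^2=\|c\|^2=1 .$$
The input sphere has metric weight $\omega>0$ and the output sphere has weight one. Ordinary normalization is $\omega=1$. With $F=N^{3/2}f$, gradient ascent is, up to a constant time change,
$$\omega\dot a_k=\bar b_kc_k-2Fa_k,\qquad \omega\dot b_k=\bar a_kc_k-2Fb_k,\qquad \dot c_k=a_kb_k-Fc_k. \tag{1}$$
The initialization is uniform on the two spheres. Almost every trajectory converges to a positive maximum supported on one nontrivial sector (Anonymous, 2026, Proposition 4.1 and Appendix C.8). Call that sector $S_\omega$.

**Definition 2.1** (Sector-local rules; Anonymous, 2026)**.** A *sector-local* rule outputs the sector of highest score, resolving ties by a fixed priority. A sector's score is an arbitrary function of its own initial coefficients and of the moduli of all initial Fourier coefficients. It may also depend on the sector, on $G$ and on $\omega$. Write $\mathrm{err}^*(G,\omega)=\inf_\sigma\mathbb P[\sigma\ne S_\omega]$, where the infimum is over measurable sector-local rules.

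**One scalar carries the coupling.** We use a rescaled form of the lift in Anonymous (2026, equation (122)). Put $\lambda=\omega/2$ and $H=\exp\int F$, and define the blocks
$$X_k=(x_k,y_k,z_k)=\big(\sqrt{2N}H^{1/\lambda}a_k,\ \sqrt{2N}H^{1/\lambda}b_k,\ \sqrt{N/\lambda}\,H\bar c_k\big).$$
In the time $t$ given by $\dot t=\sqrt{\lambda/N}/(\omega H)$, equation (1) says that every block solves
$$x'=\overline{yz},\qquad y'=\overline{xz},\qquad z'=u(t)\,\overline{xy}. \tag{2}$$
With $m=|x|^2+|y|^2$, the common coupling is
$$u=M^{\lambda-1},\qquad M=H^{2/\lambda}=1+\frac1{2N}\sum_k\beta_k\big(m_k(t)-m_k(0)\big). \tag{3}$$
From now on $X_k$ without a time argument denotes the initial block. For a prescribed positive function $v$, the *clock* $T_v(X)$ is the lifetime of (2) started at $X$ with $u=v$. Write $T=T_1$.

## 3 How large the floor is

**Why the logarithms cancel.** The following count explains the rate. Let $\ell\asymp\sqrt{\log N}$. The leading blocks have size of order $\ell$. Their clocks have order $\ell^{-1}$ and spacing of order $\ell^{-3}$.

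The losers' phases tilt $u$ by $\epsilon t$, where $\epsilon$ has order $N^{-1/2}$. This moves each leading clock by order $\epsilon\ell^{-2}$. Most of that shift is common, because the leaders have the same shape up to $1/\ell$. The difference between two shifts has order $\epsilon\ell^{-3}$, and dividing by the spacing leaves $N^{-1/2}$.

**The rule and the constant.** Replacing the average in (3) by a truncated Gaussian expectation gives a deterministic self-consistent coupling $\bar u$ (Appendix B.1). The *mean-field rule* is
$$\bar\sigma=\arg\min_k T_{\bar u}(X_k).$$
Each of its scores reads only its own block. To state its error, put
$$h(p)=\int_0^\infty\frac{dr}{\cosh r+p}.$$
Let $p_*>0$ be the unique solution of $h'(p)=-\omega/(\omega+4)$, and define
$$\kappa(\omega)=\frac{|\omega-2|}{\pi}\sqrt{\frac{\omega+4}{2\omega}}\ \frac{p\,(hh''-2h'^2)}{\sqrt{hh''}}\bigg|_{p=p_*}. \tag{4}$$
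Cauchy–Schwarz gives $hh''>2h'^2$, so $\kappa$ vanishes only at $\omega=2$.

**Theorem 3.1** (The square-root law)**.** *Fix $\omega\ne2$. As $N\to\infty$ through finite Abelian groups,*
$$\mathrm{err}^*(G,\omega)\ \sim\ \mathbb P[\bar\sigma\ne S_\omega]\ \sim\ \frac{\Gamma_G\,\kappa(\omega)}{\sqrt N},$$
*where $\Gamma_G\in[1,\sqrt2]$ is given by (20). If $K_1/(N^{1/2}(\log N)^{3/4})$ tends to infinity, then $\Gamma_G\to1$. If it tends to zero, then $\Gamma_G\to\sqrt2$.*

*In particular, for $G=C_2^d$ and for $G=C_N$, the optimal error is asymptotic to $\kappa(\omega)/\sqrt K$, where $K=K_1+K_2$.*

At $\omega=1$ one finds $p_*\approx1.748$ and $\kappa(1)\approx0.0425$. As $\omega\to2$, $\kappa(\omega)\sim\sqrt{10}\,|\omega-2|/(30\pi)$.

**The upper bound: the race ends early.** We stop (2) when the first block reaches size $N^{3/10}$. At that time the feedback from large blocks is still negligible. A comparison argument shows that the later feedback can reverse only a clock gap of size $O(N^{-3/5})$. The error is therefore governed by the early fluctuation of $u$ (Appendix C).

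**The lower bound: the losers vote.** Reveal all moduli and all unusually large blocks. This fixes the order in which any sector-local rule ranks the two leaders. The unrevealed phases still add an asymptotically centered Gaussian term to their clock gap, and no rule can predict its sign (Appendix D).

**The actual loss.** For each fixed group and weight, the optimal error against the endpoint labels of continuous width-one cross entropy tends to $\mathrm{err}^*(G,\omega)$ as the logit scale vanishes (Anonymous, 2026, Proposition D.4). Theorem 3.1 thus holds for cross entropy when that limit is taken first.

## 4 What the scores need to know

The *raw-block rule* $\sigma_{\rm raw}=\arg\min_kT(X_k)$ freezes $u$ at its initial value. Anonymous (2026) introduced it and measured an error of $1.7\%$ on two-bit XOR.

**Theorem 4.1** (Less and more information)**.** *Fix $\omega\neq2$ and let $N\to\infty$ through finite Abelian groups.*

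*(i) The raw-block rule satisfies $\mathbb P[\sigma_{\rm raw}\neq S_\omega]=\Theta((\log N)^{-1/2})$.*

*(ii) There is a rule with error $o(N^{-1/2})$ whose scores read only their own block and the initial value of $f$.*

Part (i) measures the predictable effect of the losers, which $\bar\sigma$ corrects. Part (ii) shows that their unpredictable effect passes, to leading order, through a single sum.

## 5 Does the weight still matter?

The floor vanishes at every weight, but different weights favor initial blocks of different shapes.

**Theorem 5.1** (Different weights select different sectors)**.** *Fix $\omega>0$ and let $N\to\infty$ through finite Abelian groups. The initial coefficients of $S=S_\omega$ satisfy*
$$\frac{|c_S|^2}{|a_S|^2+|b_S|^2}\longrightarrow\frac{\omega p_*^2}{2}\quad\text{in probability},$$
*and this limit is strictly decreasing in $\omega$. Hence, from a common initialization, $\mathbb P[S_\omega=S_{\omega'}]\to0$ whenever $\omega\ne\omega'$.*

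*Let $q_{\rm op}$ be the probability that $S_1$ differs from the selector of the flow on three separate unit spheres with equal weights, started at $(a/\|a\|,b/\|b\|,c)$. Then $q_{\rm op}\to1$.*

The limiting ratio is $1$ at $\omega=2$ and about $1.53$ at $\omega=1$.

Table 1: Three error quantities at $\omega=1$. The measurements are from Anonymous (2026).

| quantity | measured on $C_2\times C_2$ | proved for large Abelian groups |
|---|---|---|
| optimal sector-local error | $8.1\times10^{-4}$ | $\sim\Gamma_G\,\kappa(1)N^{-1/2}$ |
| raw-block error | $0.017$ | $\Theta((\log N)^{-1/2})$ |
| joint-versus-separate disagreement $q_{\rm op}$ | $0.184$ | $\to1$ |

## 6 Related Work

**Selectors and error floors.** The closest work is Anonymous (2026). It supplies the model, the class of rules, the lift and the positivity of the floor. It also observes that on $C_2\times C_2$ the value of $f$, together with the moduli, determines the three product signs. Theorem 4.1(ii) uses $f$ differently, as the slope of the coupling. He et al. (2026a,b) identify winning frequencies by ODE comparison under assumptions such as equal magnitudes or aligned phases. Step 4 of Appendix C is a comparison of that kind. Ding et al. (2024) relate survival to initial signal empirically.

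**Clocks.** Selection by earliest blow-up appears in Zhao et al. (2026), and removal of a common radial factor goes back at least to Hofbauer (2002). Yarotsky et al. (2026) use the complex clock $T$ for tensor factorization from vanishing initialization. They obtain its lower tail and the $(\log N)^{-3/2}$ time window, which correspond to the case $\lambda=1$, $\beta=2$ of Lemma B.2. Their limiting clocks are independent. Our subject is the probability that an interaction reverses such clocks.

**Mean fields and extremes.** Comparison with independent self-consistent copies is the standard method of propagation of chaos (Sznitman, 1991). Kolliopoulos et al. (2022, 2023) show that extremes of certain mean-field diffusions have the same limit law as those of independent copies. Theorem 3.1 concerns the identity of the extreme particle in a system that blows up. It gives the exact order and constant of the error, with a matching lower bound for every rule in the class.

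## 7 Limitations

*Groups and weights.* We prove nothing for non-Abelian groups, or for weights that vary with $N$.

*Finite sizes.* The expansions use $(\log N)^{-1/2}$ as a small parameter, so convergence may be slow. At $N=4$ the asymptotic formula exceeds the measured optimum by a factor above twenty. We report no new experiments.

*Loss.* The theorems concern the leading flow (1). They do not cover a fixed positive logit scale as $N\to\infty$.

## 8 Conclusion

On large Abelian groups, the phases of the losing sectors overturn the best independent prediction with probability of exact order $|G|^{-1/2}$. Representation selection is therefore asymptotically an independent race at every metric weight. The weight still determines which race is run, and two different weights almost never produce the same winner.

# PROOFS

Throughout, $\omega>0$ is fixed and $N$ is large. Constants depend only on $\omega$ and on explicitly fixed parameters, such as a moment order.

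## A The clock of one sector

### A.1 Identities and regularity

Put $D=|x|^2-|y|^2$, $xyz=P+\mathrm iI$ and $Q=m+\lambda|z|^2$. Let $\Phi_t^v$ be the flow of (2) with a bounded positive coupling $v$. Along it,
$$m'=4P,\qquad(|z|^2)'=2vP,\qquad P'=m|z|^2+v|xy|^2,\qquad D'=I'=0. \tag{5}$$
Thus $P$ is nondecreasing and $m$ is convex. Since $|z'|\le vm/2$, blow-up forces $m\to\infty$. We use three further properties.

- *Scaling.* For $c>0$, $T_v(X)=c^{-1}T_{v(\cdot/c)}(X/c)$.
- *Symmetry.* Clocks are invariant under conjugation, exchange of $x$ and $y$, and phase rotations of the coordinates with product one.
- *Comparison.* The moduli are bounded by the positive real solution whose data and coupling are at least as large. This holds because $|x|'\le|y||z|$, and likewise for $y$ and $z$.

If $P(X)>0$, then $r=|x(t)|^2-|x(0)|^2$ increases from $0$ to $\infty$. By (5), its inverse satisfies
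$$t(r)=\frac12\int_0^r\Big[(|x|^2+r')(|y|^2+r')\Big(|z|^2+\int_0^{r'}v\circ t\Big)-I^2\Big]^{-1/2}dr', \tag{6}$$
where $x,y,z$ are the initial values. In this case $T_v(X)=t(\infty)$.

**Lemma A.1** (Smooth clocks)**.** *If $T(X_0)<\infty$, then $(X,v)\mapsto T_v(X)$ is finite and $C^2$ near $(X_0,1)$ in $\mathbb C^3\times C_b^3(\mathbb R)$.*

*Proof.* Since $m\to\infty$, we have $P>0$ at some time before blow-up. The flow to that time is smooth in $(X,v)$, so we may assume $P(X_0)>0$. Near $(X_0,1)$ the bracket in (6) is then at least $c(1+r')^3$.

The composition $(v,t)\mapsto v\circ t$ is $C^2$ from $C^3_b\times C[0,\infty]$ to $C[0,\infty]$. Hence the right side of (6) is a $C^2$ function of $(t,X,v)$ with values in $C[0,\infty]$. At $v=1$ it does not depend on $t$, so the implicit function theorem applies. The true inverse is the resulting branch, because (6) puts it within $O(|X-X_0|+\|v-1\|_\infty)$ of the base solution. □

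Lifetimes are also jointly lower semicontinuous, by continuous dependence. In particular, the sets $\{|X|\le B,\ T\le B\}$ are compact, and the derivative bounds of Lemma A.1 are uniform on them.

### A.2 The fastest shape

The function $\mathcal E=QT^2$ is scale invariant. Use the shape coordinates
$$p=|z|/\sqrt{m/2},\qquad d=D/m,\qquad\iota=I/(m/2)^{3/2},$$
omitting $\iota$ for real blocks. Put $E(p)=(2+\lambda p^2)h(p)^2$ and
$$\mathcal O=\{Q=1,\ P>0,\ p=p_*,\ d=\iota=0\}.$$
This is a single orbit of the phase rotations. Its codimension in $\{Q=1\}$ is $\beta+1$ for blocks of type $\beta$.

**Lemma A.2** (Nondegenerate optimum)**.** *On $\{Q=1\}$ we have $\mathcal E\ge E_*+c\operatorname{dist}(\cdot,\mathcal O)^2$, with equality on $\mathcal O$. The Hessian on $\mathcal O$ is diagonal and positive definite in $(p,d,\iota)$, with first entry $E_*''$. Here, at $p=p_*$,*
$$E_*=(2+\lambda)ph^3,\qquad E_*''=2(2+\lambda)hh''. \tag{7}$$

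*Proof.* A solution that blows up must carry $r$ from $0$ to $\infty$. Therefore
$$\mathcal E\ge(2+\lambda p^2)\Big(\frac12\int_0^\infty\big[((1+r)^2-d^2)(p^2+r)-\iota^2\big]^{-1/2}dr\Big)^2,$$
with equality if $P>0$ and strict inequality if $P<0$. The right side increases strictly in $d^2$ and in $\iota^2$, with positive derivatives near $\mathcal O$. At $d=\iota=0$, the substitution $\sqrt{p^2+r}=p+e^{r'}$ identifies it with $E(p)$.

Integrating the $r$-derivative of $\sinh r/(\cosh r+p)$, and then differentiating in $p$, gives
$$(1-p^2)h'=ph-1,\qquad(1-p^2)h''=3ph'+h. \tag{8}$$
It follows that
$$E'=2h\big(\lambda ph+(2+\lambda p^2)h'\big)=2h\big(\lambda+(2+\lambda)h'\big). \tag{9}$$
On $[0,\infty)$ the function $h'$ increases strictly from $-1$ to $0$. So $p_*$ is the unique minimizer of $E$, and (9) gives (7). Compactness and lower semicontinuity extend the local quadratic bound to all of $\{Q=1\}$. □

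### A.3 Response to the coupling

For $k=1,2$ and $T(X)<\infty$, define
$$\Lambda_k(X)=T(X)^{-k-1}\,\partial_\epsilon T_{1+\epsilon t^k}(X)\big|_{\epsilon=0},$$
with $t^k$ cut off outside a neighborhood of $[0,T(X)]$. These functions are $C^1$ and scale invariant. By symmetry their $d$- and $\iota$-derivatives vanish on $\mathcal O$. Write $\Lambda_k'$ for their $p$-derivatives there.

**Lemma A.3** (The response depends on shape)**.** *We have $\Lambda_1'=(hh''-2h'^2)/(2h^3)$ at $p_*$, and $\Lambda_2'>0$.*

*Proof.* On the invariant set $x=y>0$, $z>0$, we have $T=h(p)/x$. Along $\Phi^v_t$ this gives
$$\frac d{dt}\big(t+T(X(t))\big)=(v-1)h'(p).$$
Since $|h'|\le1$, dominated convergence yields $T^{k+1}\Lambda_k=\int_0^Tt^kh'(p(t))\,dt$ along the solution with $v=1$.

For that solution, $x'=px^2$ and $p'=(1-p^2)x$. By (8), the function $W=h'(p)/x^2$ satisfies $W'=(h+ph')/x$ and $W''=2h'$. Both $W$ and $W'$ vanish at blow-up. Integration by parts gives $T^2\Lambda_1=W(0)/2$. Thus $\Lambda_1=h'/(2h^2)$, which proves the first claim.

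In the time $r=t/T$, the shape solves the scalar equation $(1-r)\,dp/dr=(1-p^2)h(p)$. Its solution has positive derivative with respect to $p(0)$. Now $\Lambda_2=\int_0^1r^2h'(p(r))\,dr$ and $h''>0$, so Fatou's lemma gives $\Lambda_2'>0$. □

## B The mean field and its earliest clocks

Set
$$\ell^2=\max(2\log K_1,\log K_2),\quad t_0=1.001\frac{\sqrt{E_*}}\ell,\quad t_+=1.003\frac{\sqrt{E_*}}\ell,\quad w=\frac{\sqrt{E_*}}{\ell^3}.$$
Then $\log N-2\le\ell^2\le2\log N$. Also $K_\beta\le e^{\beta\ell^2/2}$, with equality for at least one type.

Call $v$ *admissible* if $\|v(\cdot/\ell)-1\|_{C_b^3}=O(\ell^{-2})$. Monomials in a coupling are always cut off smoothly, on the scale $1/\ell$, outside $[0,3t_+]$.

Suppose $v$ is admissible, $|X|=O(\ell)$ and $\min(T,T_v)=O(1/\ell)$. By scaling and semicontinuity, $X/\ell$ lies in a fixed compact subset of $\{T<\infty\}$. Lemma A.1 then gives
$$T_v-T=O(\ell^{-3}),\qquad\nabla T_v=O(\ell^{-2}),\qquad\nabla(T_v-T)=O(\ell^{-4}). \tag{10}$$
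If also $T\le2t_+$ and $\epsilon=|\epsilon_1|+|\epsilon_2|\le1/\ell$, it gives
$$T_{v+\epsilon_1t+\epsilon_2t^2}=T_v+\epsilon_1T^2\Lambda_1+\epsilon_2T^3\Lambda_2+O(\epsilon\ell^{-4}). \tag{11}$$

### B.1 Construction of the mean field

On the ellipsoid $Q\le0.99\ell^2$, Lemma A.2 gives $T\ge1.005\sqrt{E_*}/\ell$. By scaling and continuous dependence, there is $\delta>0$ such that solutions from this ellipsoid stay $O(\ell)$ up to time $t_+$, as long as the coupling is within $\delta$ of $1$. For such data and couplings, Gronwall's inequality gives
$$|\Phi^v_tX|\le C|X|,\quad|\Phi^v_tX-\Phi^v_t\tilde X|\le C|X-\tilde X|,\quad|\Phi^v_tX-\Phi^{\tilde v}_tX|\le C|X|^2\!\int_0^t|v-\tilde v|. \tag{12}$$

Let $\eta(X)$ equal $1$ for $Q\le0.98\ell^2$ and $0$ for $Q\ge0.99\ell^2$, and be linear in $Q$ in between. Let $\xi_k$ be independent Gaussian blocks, real or complex according to $\beta_k$, with densities proportional to $e^{-\beta_kQ/2}$. Define $\bar u$ on $[0,t_+]$ by
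$$\bar u=\bar M^{\lambda-1},\qquad\bar M(t)=1+\frac1{2N}\sum_k\beta_k\,\mathbb E\big[\eta(\xi_k)\big(m(\Phi^{\bar u}_t\xi_k)-m(\xi_k)\big)\big]. \tag{13}$$
By (5) and (12), the right side maps the ball $\|v-1\|_\infty\le\delta$ into itself with Lipschitz constant $O(\ell^{-2})$. So (13) has a unique solution in that ball.

Differentiating with (5) shows that the first three derivatives of $\bar u$ are bounded by Gaussian moments. The symmetry $z\mapsto-z$ of the initial law gives $\bar u'(0)=0$. With $g=m|z|^2+|xy|^2$, we obtain
$$\bar u=1+\alpha t^2+O(t^3),\qquad\alpha\to(\lambda-1)\,\mathbb Eg(\xi_k)=(\lambda-1)(1+2/\lambda). \tag{14}$$
Extend $\bar u-1$ by its cubic Taylor polynomials at both ends and apply the cutoff. The result is admissible. Write $\tau=T_{\bar u}$ and $\tau_k=\tau(X_k)$. The Borel scores $(1+\tau_k)^{-1}$ define $\bar\sigma$.

### B.2 Conditioning on two blocks

Below, "given $X_J$" means conditioning on the blocks of a set $J$ of at most two sectors, each with $Q\le6\ell^2$. The set $J$ may be empty, and all estimates are uniform in this conditioning. Put
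$$\Delta\varphi=\frac1N\sum_k\beta_k\big(\varphi(X_k)-\mathbb E\varphi(\xi_k)\big).$$

**Lemma B.1** (Spheres and Gaussians)**.** *On the stated range, $X_J$ has density $1+o(1)$ relative to $\xi_J$. Given $X_J$, the other blocks can be realized as $(r_1\xi_k^x,r_1\xi_k^y,r_2\xi_k^z)$, where $r_1-1$ and $r_2-1$ are $O(N^{-1/2})$ in every fixed $L^n$.*

*Moreover, $\Delta\varphi=O(N^{-1/2})$ in every fixed $L^n$, given $X_J$, whenever*
$$|\varphi(X)-\varphi(\tilde X)|\le C(1+|X|+|\tilde X|)^5|X-\tilde X|.$$

*Proof.* The first two facts are classical (Diaconis & Freedman, 1987). On the sphere of radius $\sqrt{n}$ in $\mathbb R^{n}$, a fixed number $j$ of coordinates has density proportional to $(1-|x|^2/n)^{(n-j-2)/2}$. Relative to the Gaussian density this is $1+O(\ell^4/n)$ on the stated range. Conditionally, the remaining coordinates are a normalized Gaussian vector, so chi-square concentration bounds $r_1-1$ and $r_2-1$.

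Replacing the other blocks by the $\xi_k$ therefore changes $\Delta\varphi$ by $O(N^{-1/2})$ in $L^n$. The terms in $J$ contribute $O(\ell^6/N)$. What remains is an average of independent centered variables with bounded moments. □

### B.3 The earliest clocks

Let $\mathcal W=\{Q\le6\ell^2,\ \tau\le t_+\}$. For a block put $n=X/\sqrt Q$, $\varrho=\ell\operatorname{dist}(n,\mathcal O)$ and $\zeta=\ell(p-p_*)$.

**Lemma B.2** (Intensity of early clocks)**.** *There are $t_*\sim\sqrt{E_*}/\ell$ and $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=1$ for which the following hold. Measure clocks by*
$$s(t)=\tfrac12E_*(t_*^{-2}-t^{-2}),$$
*and put $V_\beta(s)=\theta_\beta e^{\beta s}$ and $V=V_1+V_2$.*

*(i) A Gaussian block of type $\beta$ satisfies $K_\beta\,\mathbb P[\xi\in\mathcal W,\ s(\tau)\in ds,\ \varrho\ge r]\le CV_\beta(s)e^{-cr^2}ds$.*

*(ii) Uniformly for bounded $s$, the density in (i) with $r=0$ is $(1+o(1))\beta V_\beta(s)$. Given $s$, the vector $\ell(p-p_*,d,\iota)$ tends to a nondegenerate centered Gaussian. The limit law $\mathcal N_\beta$ of $\zeta$ has variance $2E_*/(\beta E_*'')$.*

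*(iii) Given $X_J$, consider the event that no other block lies in $\mathcal W\cap\{s(\tau)\le s\}$. Its probability is $e^{-V(s)}+o(1)$, uniformly for bounded $s$. For $0\le s\le s(t_+)$ it is at most $\exp(-ce^s)+N^{-10}\le Ce^{-10s}$.*

*(iv) If $K_1K_2>0$, then $\theta_1^2/\theta_2\asymp K_1^2/(K_2\ell^3)$. If $K_\beta=0$, then $\theta_\beta=0$.*

*Proof.* The variable $q=Q(\xi)$ is independent of $n$ and has density proportional to $q^{3\beta/2-1}e^{-\beta q/2}$. On $\mathcal W$ we have $q\asymp\ell^2$ and $\tau\asymp1/\ell$. By (10), along each ray,
$$\partial_q\tau=-(1+O(\ell^{-2}))\frac{\tau}{2q},\qquad q=\frac{\mathcal E(n)}{\tau^2}+\psi,\qquad\psi:=Q\,(1-T^2/\tau^2).$$
The function $\psi$ is bounded, has gradient $O(1/\ell)$, and is invariant under phase rotations. So on $\mathcal W$ the density of $(\tau,n)$ at $(t,n)$ is a constant times
$$(1+o(1))\,q^{3\beta/2}\,t^{-1}\exp\Big(-\frac{\beta\mathcal E(n)}{2t^2}-\frac{\beta\psi}2\Big).$$

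We integrate over the $\beta+1$ directions transverse to $\mathcal O$, using Lemma A.2. The part with $\varrho\ge r$ is at most $C\ell^{2\beta}e^{-\beta E_*/(2t^2)-cr^2}$. For $0.9\sqrt{E_*}/\ell\le t\le t_+$, the part with $\varrho\le1$ is at least $c\ell^{2\beta}e^{-\beta E_*/(2t^2)}$.

When $\ell t\to\sqrt{E_*}$ and $\varrho$ is bounded, $\psi$ is within $o(1)$ of its value on $\ell\mathcal O$. Laplace's method then gives the Gaussian limit in (ii). It also gives the marginal density
$$(1+o(1))\,c_\beta\,\ell^{2\beta}e^{-\beta E_*/(2t^2)},$$
where $c_\beta\asymp1$ does not depend on $t$.

Define
$$\theta_\beta=\beta^{-1}wK_\beta c_\beta\,\ell^{2\beta}e^{-\beta E_*/(2t_*^2)},$$
choosing $t_*$ so that the two numbers sum to one. Then $E_*/t_*^2=\ell^2+O(\log\ell)$, and (iv) follows. We have $dt/ds\asymp w$ on $\mathcal W$, and $dt/ds\sim w$ for bounded $s$. This proves (i) and (ii).

For (iii), Lemma B.1 gives $|r_1-1|+|r_2-1|\le N^{-2/5}$ outside probability $N^{-10}$. Replacing $X_k$ by $\xi_k$ then moves the relevant clocks by $o(w)$. A block with $Q>5\ell^2$ occurs with probability $o(1)$. Independence, (i) and (ii) give the first estimate.

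For the second estimate, count the Gaussian blocks with $\varrho\le1$ and $s(\tau)\in[s-2,s-1]$. Their expected number is at least $ce^s$, so none exists with probability at most $\exp(-ce^s)$. Finally, $s(t_+)\le0.01\log N$ gives $N^{-10}\le e^{-10s}$. □

## C From the coupled flow to perturbed clocks

On $Q\le0.99\ell^2$, Taylor's formula and (5) give
$$m(\Phi_t^{\bar u}X)=m+4Pt+2gt^2+t^3\mathcal R_t(X),\qquad0\le t\le t_+.$$
The third derivative of $m$ is a polynomial of degree five in the state, with bounded coefficients. By (12), the functions $\eta\mathcal R_t$ therefore satisfy the hypothesis of Lemma B.1, uniformly in $t$. Define
$$e_1=2\Delta P,\qquad e_2=\Delta(\eta g),\qquad e_3(t)=\tfrac12\Delta(\eta\mathcal R_t),$$
$$Y=1+\sqrt N\Big(|e_1|+|e_2|+\ell\int_0^{t_+}|e_3|\Big).$$
All fixed moments of $Y$ are bounded, given $X_J$. Note that $e_1=M'(0)=4N^2f/\sqrt\lambda$, with $f$ evaluated at the initialization.

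Call a sector a *contender* if $Q(X_k)>0.98\ell^2$. Let $\mathcal G$ be the event that:

- **(G1)** every block has $Q\le6\ell^2$, and there are at most $N^{1/20}$ contenders;
- **(G2)** $N^{-1}\sum_k|X_k|^4\le C$ and $\big|N^{-1}\sum_k\beta_k|x_ky_kz_k|^2-1/\lambda\big|\le N^{-1/3}$;
- **(G3)** $\min_k\tau_k\le t_0$;
- **(G4)** $Y\le N^{1/6}$.

Given $X_J$, this event fails with probability $O(1/N)$. Indeed, the expected number of Gaussian blocks with $Q>5\ell^2$ is $O(\ell^4e^{-2\ell^2})$. The expected number with $Q>0.979\ell^2$ is $O(\ell^4N^{0.042})$. Lemma B.1 and a Chernoff bound give (G1). High moments give (G2) and (G4). Lemma B.2(iii) gives (G3), because $s(t_0)\ge c\ell^2$.

**Proposition C.1** (The winner is almost the earliest perturbed clock)**.** *Put $v=\bar u+(\lambda-1)(e_1t+e_2t^2)$ and $S=S_\omega$. Almost surely on $\mathcal G$,*
$$T_v(X_S)\le\min_kT_v(X_k)+O\big(Y\ell^{-4}N^{-1/2}\big).$$

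*Proof.* By (G4), $v$ is admissible. Put $L=N^{3/10}$. Let $\hat t$ be the first time at which some $m_k$ equals $L^2$, or $t_+$ if that comes earlier.

**Step 1: the coupling stays near one.** Consider $t\le\hat t$, for as long as $|u-1|\le\delta$. Noncontenders satisfy (12). Convexity bounds the variation of $m_k$ on $[0,t]$ by $m_k(0)+m_k(t)$. Hence (5) gives $|X_k(t)|=O(L)$ for contenders. By (G1) and (G2),
$$|M'|\le\frac CN\sum_k|X_k(t)|^3\le C+CN^{-19/20}L^3=O(1).$$
A continuity argument now gives $u'=O(1)$ and $u-1=O(1/\ell)$ on all of $[0,\hat t]$.

Along (1), $M\to\infty$, because $f$ has a positive limit. So $\hat t$ corresponds to a finite time of the original flow.

**Step 2: large blocks are aligned and balanced.** By (5) and convexity,
$$|z_k|^2-m_k/2=O(\ell^2+m_k/\ell).$$
Also $D_k=O(\ell^2)$ and $I_k=O(\ell^3)$. Fix a large constant $B$. If $m_k(t)\ge B\ell^2$, convexity gives $P_k(t)>0$, and these estimates give $P_k(t)\ge c|X_k(t)|^3$.

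In that range $m_k'\ge cm_k^{3/2}$, so $\int_0^{\hat t}m_k=O(L)$. Since $(|z|^2-um/2)'=-u'm/2$, every block satisfies, at time $\hat t$,
$$|x_k|^2,\ |y_k|^2=\tfrac12m_k+O(L),\qquad|z_k|^2=\tfrac12u\,m_k+O(L). \tag{15}$$

**Step 3: running clocks barely move.** Let $\Theta_k(t)=t+T_{v(t+\cdot)}(X_k(t))$. This is the blow-up time obtained by switching to the coupling $v$ at time $t$. It is constant along the $v$-flow, so along the true flow
$$\Theta_k'=(u-v)\,\partial_zT_{v(t+\cdot)}[\overline{x_ky_k}].$$
The second factor is bounded whenever $\Theta_k\le2t_+$. For $m_k\le B\ell^2$ this follows from (10). Otherwise, rescale by $|X_k(t)|\ge\ell$ and apply Lemma A.1 on the compact set $\{|X|=1,\ P\ge c\}$.

Thus $\Theta_k$ is lower semicontinuous, and it is $C^1$ near every time at which it is at most $2t_+$. With $\mathcal D=\int_0^{\hat t}|u-v|$, we obtain
$$\big|\min(\Theta_k(\hat t),2t_+)-\min(T_v(X_k),2t_+)\big|\le C\mathcal D. \tag{16}$$
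Step 1 gives $\mathcal D=O(\ell^{-2})$. By (G3) and (10),
$$\hat t<\min_k\Theta_k(\hat t)\le t_0+O(\ell^{-2})<t_+.$$
So some sector $k$ has $m_k(\hat t)=L^2$.

**Step 4: later feedback preserves a clear lead.** Put $\mu=1+1/L$. Suppose that $m_j(\hat t)\le L^2-C'L$, with $C'$ large. By (15), each of the three moduli of block $k$ exceeds $\mu$ times the corresponding modulus of block $j$.

These inequalities persist for every positive coupling. To see this, note that $P_k/|x_ky_kz_k|$ is nondecreasing after $\hat t$ by (5). At $\hat t$ it is $1-O(\ell^6L^{-6})>1/\mu$. At a first time of equality, say $|x_k|=\mu|x_j|$, we would have
$$|x_k|'-\mu|x_j|'\ge|y_kz_k|\Big(\frac{P_k}{|x_ky_kz_k|}-\frac1\mu\Big)>0,$$
which is impossible. The same calculation applies to $y$, and to $z$ with an extra factor $u$. The lift preserves ratios within a layer, so $j$ cannot win.

Therefore $m_S(\hat t)=L^2+O(L)$. By (15), the three squared moduli of the winner equal $\frac12L^2(1,1,u(\hat t))$ up to factors $1+O(1/L)$. Those of every block are at most these values, up to the same factors.

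Over a time interval of length $O(1/L)$, the function $v$ changes by $O(1/L)$. Put
$$\vartheta=\frac12\int_0^\infty\frac{dr}{(\frac12+r)\sqrt{u(\hat t)/2+v(\hat t)r}}.$$
Formula (6) gives $\Theta_S(\hat t)-\hat t=\vartheta/L+O(L^{-2})$. Comparison gives $\Theta_j(\hat t)-\hat t\ge\vartheta/L-O(L^{-2})$ for every $j$. Together with (16), these imply
$$T_v(X_S)\le\min_jT_v(X_j)+O(\mathcal D+N^{-3/5}). \tag{17}$$

**Step 5: the true coupling is close to $v$.** Split the sum in (3) with weights $\eta(X_k)$ and $1-\eta(X_k)$, and subtract (13). In the first part, replace $\Phi^u$ by $\Phi^{\bar u}$. By (5) and (12), this changes $m_k(t)$ by at most $Ct|X_k|^4\int_0^t|u-\bar u|$. Hence
$$M-\bar M=e_1t+e_2t^2+e_3(t)t^3+O\Big(t\int_0^t|u-\bar u|\Big)+\mathrm{rem}(t). \tag{18}$$
The remainder involves only contenders. By (G1) and Step 2, it is $O(N^{-7/20})$ pointwise and $O(N^{-13/20})$ in $L^1[0,\hat t]$.

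A first-order Taylor expansion for the noncontenders also gives $M-1=e_1t+O(t^2+N^{-7/20})$. So both $M$ and $\bar M$ are $1+O(\ell^{-2})$, and
$$u-\bar u=\big(\lambda-1+O(\ell^{-2})\big)(M-\bar M).$$
Integrate (18) and absorb the feedback term. This gives $\int_0^{\hat t}|u-\bar u|=O(Y\ell^{-2}N^{-1/2})$, and the same bound for $M-\bar M$. Substituting back gives $\mathcal D=O(Y\ell^{-4}N^{-1/2})$. Now (17) proves the proposition. □

## D Near ties and the proofs of the theorems

It suffices to argue along subsequences on which $\theta_1$ converges. In limiting expressions, $\theta_\beta$ denotes the limit.

### D.1 The measure of near ties

Let $i=\bar\sigma$ and $j$ be the sectors with the smallest and second-smallest $\tau$. Let $\varepsilon$ be either $N^{-1/2}$ or $1/\ell$. Put
$$\gamma_k=\frac{\tau_k-\tau_i}{\varepsilon w},\qquad\gamma=\gamma_j .$$
Let $\mathcal B_R$ be the event that (G1)–(G3) hold, that $|s(\tau_i)|,\gamma,\varrho_i,\varrho_j\le R$, and that $\gamma_k>\varepsilon^{-1/2}$ for all $k\ne i,j$. Write $\mathbb Q_R$ for the restriction of $\varepsilon^{-1}\mathbb P$ to $\mathcal B_R$.

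**Lemma D.1** (Near ties)**.** *(a) For fixed $R$, the mass of $\mathbb Q_R$ and the moments of $Y$ under it are bounded. Its image under $(\beta_i,\beta_j,s(\tau_i),\gamma,\zeta_i,\zeta_j)$ converges weakly to a measure $\nu_R$. As $R\to\infty$, the measures $\nu_R$ increase to*
$$\nu=\beta\beta'\,V_\beta(s)V_{\beta'}(s)\,e^{-V(s)}\,ds\,d\gamma\,\mathcal N_\beta(d\zeta)\,\mathcal N_{\beta'}(d\zeta'),\qquad\gamma>0 .$$

*(b) Suppose a random sector $k$ satisfies $\gamma_k\le C\min\{\varepsilon^{-1},\,Y(1+\varrho_i+\varrho_k)\}$ on $\mathcal G$. Then*
$$\lim_{R\to\infty}\limsup_{N\to\infty}\ \varepsilon^{-1}\,\mathbb P\big[\{k\ne i\}\setminus(\mathcal B_R\cap\{k=j\})\big]=0 .$$
*In particular, $\mathbb P[k\neq i]=O(\varepsilon)$.*

*Proof.* (a) Sum over ordered pairs of sectors and condition on their blocks. Lemmas B.1 and B.2(ii) give the intensity of such pairs. Changing variables from the second clock to $\gamma$ contributes a factor $(1+o(1))\varepsilon$.

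By Lemma B.2(iii), the remaining conditions of $\mathcal B_R$ have conditional probability $e^{-V(s)}+o(1)$. The conditional moments of $Y$ are bounded. Replacing $K_\beta(K_\beta-1)$ by $K_\beta^2$ is harmless, because bounded $K_\beta$ forces $\theta_\beta\to0$.

(b) Discard $\mathcal G^c$, which has probability $o(\varepsilon)$. Both $X_i$ and $X_k$ then lie in $\mathcal W$. Again sum over ordered pairs and condition on their blocks.

For a pair to be $(i,k)$, no other clock can precede the first, and $Y\ge c\gamma_k/(1+\varrho_i+\varrho_k)$. By Cauchy–Schwarz, the fourth moment of $Y$, and Lemma B.2(iii), the conditional probability is at most
$$C(1+\varrho_i+\varrho_k)^2(1+\gamma_k)^{-2}\min(1,e^{-5s}).$$
The two $s$-values differ by $O(1)$. So Lemma B.2(i) bounds the pair intensity by $C\varepsilon\max(e^{2s},e^{4s})\,ds\,d\gamma_k$, with Gaussian tails in $\varrho_i$ and $\varrho_k$.

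The product of these bounds is integrable. Hence pairs outside the box $|s|,\gamma_k,\varrho_i,\varrho_k\le R$ contribute $\varepsilon$ times a quantity that tends to zero with $R$, uniformly in $N$. Inside the box, the event in (b) requires a third clock in $[\tau_i,\tau_i+\sqrt\varepsilon\,w]$. By Lemma B.2(iii), that has conditional probability $o(1)$. □

### D.2 Proof of Theorem 3.1

Take $\varepsilon=N^{-1/2}$, and let $v$ be as in Proposition C.1.

**Only near ties matter.** On $\mathcal G$, that proposition and (11) give $\tau_S-\tau_i=O(N^{-1/3})=o(\sqrt\varepsilon\,w)$. For every $k$ with $\tau_k-\tau_i\le w$, equations (10) and (11) give
$$\frac{T_v(X_k)-T_v(X_i)}{\varepsilon w}=\gamma_k+(\lambda-1)\sqrt N e_1\frac{\tau_i^2}{w}\big(\Lambda_1(X_k)-\Lambda_1(X_i)\big)+O\Big(\frac{Y(1+\varrho_i+\varrho_k)}\ell\Big). \tag{19}$$
Here we used that $\Lambda_1$ and $\Lambda_2$ differ from their values on $\mathcal O$ by $O(\varrho/\ell)$.

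The middle term is $O(Y(\varrho_i+\varrho_k))$. For $k=S$, the left side is at most $O(Y/\ell)$. So Lemma D.1(b) applies to $S$, and $S\in\{i,j\}$ on $\mathcal B_R\cap\mathcal G$.

On $\mathcal B_R\cap\mathcal G$, the right side of (19) for $k=j$ equals $\gamma+AZ+o(1)Y$, where
$$Z=\sqrt{\frac\lambda N}\sum_k\beta_kP(X_k),\qquad A=2(\lambda-1)\sqrt{\frac{E_*}\lambda}\,\Lambda_1'\,(\zeta_j-\zeta_i).$$
By Proposition C.1, $S=j$ if $\gamma+AZ<-o(1)Y$, and $S=i$ if $\gamma+AZ>o(1)Y$.

**The vote is conditionally Gaussian.** Let $\mathcal F$ be generated by all initial moduli and the contenders' initial blocks. Noncontenders have $\tau>t_+$. Hence $\mathcal B_R\in\mathcal F$, and on this event $i,j,X_i,X_j$ are $\mathcal F$-measurable.

Given $\mathcal F$, the signs or phases of the noncontenders are independent and uniform. Their terms in $Z$ are centered and $O(\ell^3N^{-1/2})$, with variances $\lambda\beta_k|x_ky_kz_k|^2/N$. By (G1) and (G2), these variances sum to $1+o(1)$, and the contenders contribute $o(1)$ to $Z$. By the Berry–Esseen theorem, the conditional distribution function of $Z$ converges to the standard normal distribution function $\Psi$, uniformly on $\mathcal B_R$.

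We have $A\ne0$ $\nu$-almost everywhere, and $Y$ has bounded moments under $\mathbb Q_R$. So the event $|\gamma+AZ|\le o(1)Y$ has $\mathbb Q_R$-measure $o(1)$, as does $\mathcal G^c$. Consequently, in $L^1(\mathbb Q_R)$,
$$\mathbb P[S=j\mid\mathcal F]=\Psi(-\gamma/|A|)+o(1),\qquad\mathbb P[S=i\mid\mathcal F]=\Psi(\gamma/|A|)+o(1).$$

**Matching bounds.** Lemma D.1 now gives
$$\sqrt N\,\mathbb P[\bar\sigma\ne S]\longrightarrow\mathcal J:=\int\Psi(-\gamma/|A|)\,d\nu .$$
Let $\sigma$ be any measurable sector-local rule. On each fiber of $\mathcal F$ in $\mathcal B_R$, the scores of $i$ and $j$ are constant. One of these two sectors is therefore never output on that fiber. So the conditional error of $\sigma$ is at least the smaller of the two conditional probabilities above.

This bound does not depend on $\sigma$. Integrating gives
$$\liminf\sqrt N\,\mathrm{err}^*(G,\omega)\ge\int\Psi(-\gamma/|A|)\,d\nu_R .$$
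Letting $R\to\infty$ proves $\sqrt N\,\mathrm{err}^*(G,\omega)\to\mathcal J$.

**The constant.** We have $\int_0^\infty\Psi(-\gamma/|A|)\,d\gamma=|A|/\sqrt{2\pi}$. Averaging over $\mathcal N_\beta\otimes\mathcal N_{\beta'}$ gives
$$\frac{4|\lambda-1|E_*\Lambda_1'}{\pi\sqrt{\lambda E_*''}}\ \sqrt{\frac{\beta^{-1}+\beta'^{-1}}2}.$$
By (7) and Lemma A.3, the first factor equals $\kappa(\omega)$. Summing over types gives $\mathcal J=\kappa(\omega)\lim\Gamma_G$, where
$$\Gamma_G=\int_{\mathbb R}\big(V_1^2+2\sqrt3\,V_1V_2+2\sqrt2\,V_2^2\big)e^{-V}ds. \tag{20}$$
This integral is continuous in $\theta_1$. Moreover,
$$\int_{\mathbb R}(V_1^2+3V_1V_2+2V_2^2)e^{-V}ds=\int_0^\infty Ve^{-V}dV=1 .$$
Comparing coefficients gives $1\le\Gamma_G\le\sqrt2$. The value is $1$ at $\theta_1=1$ and $\sqrt2$ at $\theta_1=0$. Lemma B.2(iv) gives the two stated regimes. □

### D.3 Proof of Theorem 4.1

**Part (ii).** Put $\sigma^+=\arg\min_kT_{\bar u+(\lambda-1)e_1t}(X_k)$ when $|e_1|\le N^{-1/3}$, and $\sigma^+=\bar\sigma$ otherwise. Each score reads only its own block and $f$.

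Equation (19) also holds for this coupling, and its left side is nonpositive at $k=\sigma^+$. So Lemma D.1(b) applies to both $\sigma^+$ and $S$. On $\mathcal B_R\cap\mathcal G$ the two agree unless $|\gamma+AZ|\le o(1)Y$. That event has probability $o(N^{-1/2})$. Letting $R\to\infty$ proves the claim.

**Part (i).** Take $\varepsilon=1/\ell$ and $k=\sigma_{\rm raw}$. On $\mathcal G$, the inequality $T(X_k)\le T(X_i)$ and (10) give
$$0\le\tau_k-\tau_i\le(\tau-T)(X_k)-(\tau-T)(X_i)=O(w).$$
Up to phase rotations, the two blocks lie within distance $O(1+\varrho_i+\varrho_k)$ of each other. If $\varrho_i+\varrho_k\le c\ell$, the gradient bound in (10) improves the right side to $O(\ell^{-4}(1+\varrho_i+\varrho_k))$. Otherwise that estimate is already implied. Lemma D.1(b) gives $\mathbb P[k\ne i]=O(1/\ell)$.

For the lower bound, the function $\bar u-1-\alpha t^2$ has norm $O(\ell^{-3})$ in $C_b^3$ after rescaling time by $\ell$. Lemma A.1 therefore gives $\nabla(\tau-T-\alpha T^3\Lambda_2)=o(\ell^{-4})$ near $\ell\mathcal O$. Thus, on $\mathcal B_R$,
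$$\frac{T(X_j)-T(X_i)}{\varepsilon w}=\gamma-\alpha E_*\Lambda_2'(\zeta_j-\zeta_i)+o(1).$$
By (14) and Lemma A.3, the limiting expression is negative on an open set of positive $\nu_R$-measure. Whenever the left side is negative, $k\ne i$. Hence $\mathbb P[k\ne i]\ge c/\ell$. Finally, replacing $i$ by $S$ changes these probabilities by only $O(N^{-1/2})$. □

### D.4 Proof of Theorem 5.1

The first step of Appendix D.2 holds for every $\omega$, including $\omega=2$, and gives $\mathbb P[S=i]\to1$. By Lemma B.2(i) and (iii), $s(\tau_i)$ and $\varrho_i$ are tight. Thus $p(X_S)\to p_*$ in probability. The displayed limit follows from
$$\lambda\,p(X_k)^2=\frac{|c_k|^2}{|a_k|^2+|b_k|^2}.$$

For monotonicity, (9) gives $\lambda p^2/(2+\lambda p^2)=-ph'/h$ at $p_*$. Also
$$h(e^x)=\frac12\int_{\mathbb R}\frac{e^y\,dy}{(1+e^y)\sqrt{e^{2x}+e^y}}.$$
The integrand is jointly log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log h(e^x)$ is concave. It is analytic and not affine, so $-ph'/h$ is strictly increasing. Since $p_*$ decreases strictly with $\omega$, so does $\lambda p_*^2$. Two weights therefore give different limits for the same ratio of initial coefficients, and their winners coincide with vanishing probability.

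The separately normalized selector is almost surely the sector with the earliest clock $T$ computed from $(a/\|a\|,b/\|b\|,c)$ (Anonymous, 2026, Appendix C.7). Up to a common scale, those blocks are the blocks $X_k$ for $\lambda=1$, with the inputs multiplied by $(\sqrt2\|a\|)^{-1}$ and $(\sqrt2\|b\|)^{-1}$. Outside probability $O(1/N)$, both factors are $1+O(N^{-2/5})$, so the leading clocks move by $o(w/\ell)$.

At $\lambda=1$ we have $\tau=T$. Lemma D.1(b) with $\varepsilon=1/\ell$ shows that the separate selector equals $S_2$ with probability tending to one. Since $\mathbb P[S_1=S_2]\to0$, we conclude that $q_{\rm op}\to1$. □
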